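\documentclass{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\EE}{EE}
\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Broadcast Scheduling with $\log_2 n+O(1)$ Wake-ups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcaster sorts $n$ frames by their keys, permutes them, and repeats the resulting cycle over a reliable channel. A receiver that knows the permutation starts in an arbitrary time slot and must not miss any frame with a key in a given interval. For the bit-reversal permutation (RBO) and $n=2^k$, Kik proved that the receiver reaches the first such frame, or learns that there is none, within one cycle and at a cost of at most $2k+1$ wake-ups. Kik, G\c{e}bala and Kuty{\l}owski bounded the total number of wake-ups spent on unwanted frames by $2k+3$.

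We keep the receiver's protocol and the length of the cycle, and change the permutation. For every $n$ there is a permutation for which the first cost is $\log_2 n+O(1)$, and one for which the second cost is $\log_2 n+\frac12\log_2\log_2 n+O(1)$. Both worst-case bounds are optimal among all permutations, up to additive constants. They are the two ends of a trade-off, which we also determine. The constants in our construction are very large. For moderate $n$ we show that a simple Fibonacci permutation keeps both costs below $1.441\log_2 n+4$.
\end{abstract}

\section{Introduction}

Consider a broadcaster that repeats a cycle of $n$ frames, one frame per time slot. Each frame carries a key. A battery powered receiver joins at an arbitrary moment and wants all the frames with keys in an interval $[\kappa',\kappa'']$. It pays one unit of energy for each slot in which it listens. It knows the \emph{schedule}, that is, the position in the sorted order of the frame sent in each slot, but it does not know the keys.

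Two costs are of interest. The \emph{search energy} is the number of wake-ups until the receiver gets the first requested frame or learns that there is none. The \emph{extra energy} is the number of wake-ups ever spent on frames that were not requested. The main theorem of \cite{Kik12} says that for the bit-reversal schedule of length $n=2^k$ the search ends within one cycle and its energy is at most $2k+1$. The best bound known to us for the extra energy is $2k+3$ \cite{KGK12}.

These bounds are about twice the cost of binary search. A sharper analysis of bit reversal cannot remove this factor, since an example in \cite{Kik11} needs $2k-1$ receptions. The receiver could wait for the beginning of the next cycle and run an ordinary binary search, but it might then sleep through requested frames. We show that, with a different schedule, starting at an arbitrary time costs only an additive constant.

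Our results concern worst-case costs on a reliable channel:
\begin{itemize}
\item For every $n$ there is a schedule of length $n$ for which the search ends within one cycle and has energy $\log_2 n+O(1)$. No schedule does better than $\log_2(n+1)$ (Corollary~\ref{cor}).

\item The least possible extra energy is $\log_2 n+\frac12\log_2\log_2 n+O(1)$ (Corollary~\ref{cor}).

\item More generally, the longest schedule with search energy at most $h$ and extra energy at most $h+d$ has length $\Theta(2^h\min\{1,(d+1)/\sqrt h\})$ (Theorem~\ref{main}).

\item A Fibonacci schedule has both costs below $1.441\log_2 n+4$ (Theorem~\ref{fib}). For $n=2^k$ this is less than $2k+1$ when $k\ge6$, and less than $2k+3$ when $k\ge2$.
\end{itemize}
The construction behind the first three results has very large constants, and we do not claim that it shares the simple implementation of RBO or its tolerance of lost frames.

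\subsection{Related Work}

The receiver's protocol comes from a ranking procedure of Kik \cite{Kik08}, which needs at most $4\log_2 n$ receptions. Bit reversal was introduced in \cite{Kik11} with the bound $2k+2$. The report \cite{Kik12} lowered this to $2k+1$, bounded the extra energy by $4k+2$, and also treated unreliable channels. Kik, G\c{e}bala and Kuty{\l}owski \cite{KGK12} obtained $2k+3$ by counting the updates of the receiver's lower and upper bounds separately. We use the same separation.

In the distributed indexing of Imielinski, Viswanathan and Badrinath \cite{IVB97}, upper parts of a search tree are repeated between groups of data, so that a late receiver soon finds its way. Our layout of a search tree in time is related to this idea. In our model, however, there are no index buckets and no frame occurs twice in a cycle. The frames that guide the receiver are ordinary frames, and each of them may itself be requested.

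The search energy of a schedule is the largest height of a binary search tree obtained by inserting one of its cyclic shifts (see Section~\ref{records}). Thus our first result gives a permutation all of whose cyclic shifts produce trees of height $\log_2 n+O(1)$. Devroye \cite{Dev98} and Devroye and Goudjil \cite{DG98} analysed, by continued fractions, the search trees built from the multiples of a real number modulo one. Theorem~\ref{fib} applies that known approach, with the golden ratio, to broadcasting.

\section{Notation and preliminaries}

Logarithms are to base $2$ unless another base is shown. For a binary word $w$, let $|w|_0$ and $|w|_1$ be the numbers of its zeros and ones. A word of length $L$ is \emph{balanced} if both numbers are at least $L/4$. Words are ordered lexicographically. We name the nodes of a binary tree by words, with $0$ for a left turn and $1$ for a right turn.

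\subsection{The description of the protocol}

Let $\kappa_0\le\dots\le\kappa_{n-1}$ be the real keys of the frames, and let $\kappa'\le\kappa''$. A \emph{schedule} is a permutation $P=(x_0,\dots,x_{n-1})$ of the indexes $0,\dots,n-1$. The frame with index $x_{t\bmod n}$ is sent in slot $t$.

We use the receiver of \cite{Kik12}. It starts in any slot with $\lb=0$ and $\ub=n-1$, and it listens exactly when the index $x$ of the current frame satisfies $\lb\le x\le\ub$. After listening:
\begin{itemize}
\item if $\kappa_x<\kappa'$, then $\lb$ becomes $x+1$;
\item if $\kappa_x>\kappa''$, then $\ub$ becomes $x-1$;
\item otherwise the frame is reported.
\end{itemize}
A wake-up of the third kind is a \emph{hit}, and the others are \emph{misses}. If $\lb>\ub$, the receiver announces that there is no requested frame. The \emph{search} ends with the first hit or with this announcement.

Let $\SE(P)$ be the largest number of wake-ups in a search, including the last one. Let $\EE(P)$ be the largest total number of misses. Both maxima are over all keys, intervals and starting slots.

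If frames carry no information about other keys, these wake-ups are forced. Indeed, at any moment we may move each key with index in $[\lb,\ub]$ to the nearest point of $[\kappa',\kappa'']$. This keeps the keys sorted and changes no key sent since the start. So a deterministic receiver that sleeps through an index from $[\lb,\ub]$ loses a requested frame on some input.

\subsection{Records}\label{records}

By a \emph{sequence} we mean a finite list of distinct real numbers, which we also call frames. Only their relative order matters, so each nonempty sequence defines a schedule. A \emph{segment} is a contiguous part of a sequence. A \emph{rotation} of $P$ is a sequence $P''P'$, where $P=P'P''$. A \emph{cut} is a point $y\in\mathbb R\cup\{-\infty,+\infty\}$ that is not a frame.

A frame $x$ of $P$ is a \emph{record} for $y$ if no earlier frame lies between $x$ and $y$. It is a \emph{lower} record if $x<y$, and an \emph{upper} record if $x>y$. Let $\lo(P,y)$ and $\up(P,y)$ be the numbers of lower and upper records. Let $\lo^*(P,y)$ and $\up^*(P,y)$ be their respective maxima over the rotations of $P$. The \emph{exposure} of $P$ is
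\[
 \ex(P)=\max\{\lo(Q,+\infty),\ \up(Q,-\infty)\mid Q\text{ is a segment of }P\}.
\]
It bounds what a segment of $P$ can cost a receiver that is looking for something outside the range of $P$.

We use the following facts without further comment.
\begin{itemize}
\item A record remains a record in every subsequence that contains it. So we may bound the number of records by splitting a sequence into subsequences and adding their bounds.
\item A segment of $P$ is a prefix of a rotation, so it has at most $\lo^*(P,y)$ lower records and at most $\up^*(P,y)$ upper records. A rotation consists of two segments.
\item Insert the frames of $P$, in order, into a binary search tree without rebalancing. The records for $y$ are the nodes on the search path of $y$. If this path ends in the external leaf $v$, then $\lo(P,y)=|v|_1$ and $\up(P,y)=|v|_0$.
\end{itemize}

\begin{lemma}\label{energy}
For every schedule $P$ of length $n$, the search ends within $n$ slots, and
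\[
 \SE(P)=\max_{R,\,y}\bigl(\lo(R,y)+\up(R,y)\bigr),\qquad
 \EE(P)=\max_{R,\,y'\le y''}\bigl(\lo(R,y')+\up(R,y'')\bigr),
\]
where $R$ ranges over the rotations of $P$. In particular, $\SE(P)\le\EE(P)$. Deleting the largest frame increases neither cost.
\end{lemma}

\begin{proof}
Let $R$ be the rotation sent in the receiver's first $n$ slots. Let $y'$ be a cut that separates the indexes of the keys less than $\kappa'$ from the other indexes. Let $y''\ge y'$ do the same for the keys greater than $\kappa''$. If there is no requested frame, take $y'=y''$. With distinct keys, all positions of the two cuts are possible.

At any time, $\lb-1$ is the largest index below $y'$ sent so far (or $-1$), and $\ub+1$ is the smallest index above $y''$ sent so far (or $n$). Hence every requested frame is received, and if there is none, then $\lb>\ub$ after at most $n$ slots. The misses are the lower records of $R$ for $y'$ and its upper records for $y''$. This gives the formula for $\EE$. Every wake-up of the search, including the first hit, is a record for $y'$. If $y'=y''$, then all these records are wake-ups of the search. This gives the formula for $\SE$.

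For the last claim, every cut of the shorter sequence can be placed below the deleted frame. That frame then does not lie between the cut and any other frame, so its deletion creates no records.
\end{proof}

\subsection{Sequences $G_m$ and $B_W$}

Our first building block has constant exposure and logarithmic search cost.

\begin{lemma}\label{guard}
For every $m\ge1$ there is a sequence $G_m$ of $m$ frames such that $\ex(G_m)\le3$ and, for every cut $y$, both $\lo^*(G_m,y)$ and $\up^*(G_m,y)$ are at most $12\log(2m)$.
\end{lemma}

\begin{proof}
For a set $X$ of at most $m$ frames, define a sequence $S(X)$ recursively. If $|X|\le1$, it lists $X$. Otherwise
\[
 S(X)=(\min X,\ \max X)\ S(X')\ S(X''),
\]
where $X'$ and $X''$ are the lower and the upper half of the remaining frames, with sizes differing by at most one. The nonempty calls of this recursion form at most $\delta=\lfloor\log m\rfloor+1$ levels. Every segment of $S(X)$ has the following properties.

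(a) \emph{It has at most two upper records for $-\infty$.} The first frame of any call is smaller than all later frames of the whole sequence. Of any two consecutive frames, at least one is the first frame of a call.

(b) \emph{It has at most $\delta$ upper records for any cut.} The upper records decrease. A frame that precedes $x$ and is greater than $x$ is the maximum of a proper ancestor of the call that lists $x$. There are at most $\delta-1$ such ancestors.

(c) \emph{It has at most $5\delta$ lower records for any cut $y$.} A complete call whose set lies on one side of $y$ has at most two lower records. If $y$ splits the set of a call, then only one of its first two frames is below $y$, and $y$ splits at most one of its two subcalls. By induction on the number of levels, a complete call has at most $3\delta$ lower records. A suffix of $S(X)$ consists of at most one single frame and at most $\delta$ complete calls with disjoint ranges. At most one of these calls is split by $y$. Thus a suffix, and hence any segment, has at most $1+2(\delta-1)+3\delta\le5\delta$ lower records.

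To get $G_m$, order the lower $\lceil m/2\rceil$ frames by $S$, and the other frames by the mirror image of $S$, in which the order of values is reversed. Alternate the two lists, starting with the first.

In a segment of $G_m$, a frame of the upper part can be a record for $-\infty$ only if it comes first. By (a), the segment has at most three records for $-\infty$. The same holds for $+\infty$ by symmetry. By (b), (c) and their mirror images, a segment has at most $6\delta$ records on each side of any cut. So a rotation has at most $12\delta$.
\end{proof}

Let $W$ be a nonempty set of binary words of length $L\ge1$. Its proper prefixes form a binary tree with $L$ levels and at least $|W|-1$ nodes. Assign frames to the nodes so that it becomes a search tree. The sequence $B_W$ lists the levels from the root down, with a level of $m$ nodes ordered as $G_m$.

\begin{lemma}\label{base}
For every cut $y$ there is $w\in W$ with $\lo(B_W,y)\le|w|_1+1$ and $\up(B_W,y)\le|w|_0+1$. Moreover, $\lo^*(B_W,y)$ and $\up^*(B_W,y)$ are at most $27L$.
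\end{lemma}

\begin{proof}
Parents precede their children, so inserting $B_W$ rebuilds the tree. The last node on the search path of $y$ is a prefix of some $w\in W$, and the path makes one more turn. This proves the first claim. It also shows that a prefix of $B_W$ has at most $L$ records.

Now take a suffix. By Lemma~\ref{guard}, the first two levels that it meets give at most $12L$ lower records each. Any later level is preceded by the whole level above it. Its records therefore lie in the gap of that higher level which contains $y$. The parent of a node in this gap is one of the ends of the gap, so there are at most two such nodes. Thus a rotation has at most $24L+2L+L$ lower records. Upper records are counted in the same way.
\end{proof}

\section{The analysis of the receiver's process}

For integers $h\ge1$ and $d\ge0$, let $N(h,d)$ be the largest length of a schedule $P$ with $\SE(P)\le h$ and $\EE(P)\le h+d$. By Lemma~\ref{energy}, such schedules exist for all lengths from $1$ to $N(h,d)$.

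\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for all integers $h\ge1$ and $d\ge0$,
\[
 c\cdot2^h\min\Bigl\{1,\frac{d+1}{\sqrt h}\Bigr\}\ \le\ N(h,d)\ <\ 2^h\min\Bigl\{1,\frac{4(d+1)}{\sqrt h}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{step}, \ref{good} and \ref{count} give the first inequality, and Lemma~\ref{lower} gives the second.

The plan of the construction is as follows. We cut a search tree into horizontal slices and send it depth first. A receiver that hears a subtree from its beginning does an ordinary binary search in it. A receiver that starts in the middle of some other subtree loses little, because we keep exposures small. A receiver that starts in the middle of its own subtree may lose more, but it has skipped the path to that subtree, and this pays for the loss.

To make this precise, let $W$ be a nonempty set of binary words. We say that a nonempty sequence $P$ \emph{serves $W$ with overhead $U$} if $P$ has at least $|W|-1$ frames and, for every cut $y$, there is $w\in W$ such that
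\begin{align}
 \lo(P,y)&\le|w|_1+1, & \up(P,y)&\le|w|_0+1,\label{sync}\\
 \lo^*(P,y)&\le|w|_1+U, & \up^*(P,y)&\le|w|_0+U.\label{async}
\end{align}
We say that $P$ has \emph{type $(M,\rho)$} if it is a concatenation of at most $M$ nonempty \emph{pieces}, each of exposure at most $\rho$.

\begin{lemma}\label{step}
Let $L\ge2$, and let $A$ be a nonempty set of balanced words of length $L$. For each $u\in A$, let $P_u$ serve $W_u$ with overhead $U$, have type $(M,\rho)$, and have exposure at most $E$. Assume that every word $w'$ of every $W_u$ satisfies
\begin{equation}\label{room}
 \min\{|w'|_0,|w'|_1\}\ge13\log(2^{L+1}M).
\end{equation}
Then there is a sequence $P$ of type $(2^{L+2}M,\rho)$, with $\ex(P)\le\rho+29L$, that serves $W=\{uw'\mid u\in A,\ w'\in W_u\}$ with overhead
\[
 \max\{U+3-L/4,\ 66LE\}.
\]
\end{lemma}

\begin{proof}
Let $H=B_{\{0,1\}^L}$. Its $2^L-1$ frames divide the line into $2^L$ gaps, named by the words of length $L$. For each $u\in A$, place the frames of $P_u$ in the gap $u$. Order the set $A$ as $G_{|A|}$, and concatenate the sequences $P_u$ in this order. The result consists of pieces $Q_1,\dots,Q_m$ of exposure at most $\rho$, where $m\le2^LM$.

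The words $0^L$ and $1^L$ are not balanced, so their gaps are still empty. Place a copy $(g^-_1,\dots,g^-_m)$ of $G_m$ in the gap $0^L$, and a copy $(g^+_1,\dots,g^+_m)$ in the gap $1^L$. We call these frames the \emph{low} and the \emph{high guards}. Define
\[
 P=H\ \ Q_1\,g^-_1g^+_1\ \ Q_2\,g^-_2g^+_2\ \cdots\ Q_m\,g^-_mg^+_m .
\]

\emph{Size and type.} The number of frames is at least $2^L-1+\sum_{u\in A}(|W_u|-1)\ge|W|-1$. If we take each guard and each frame of $H$ as a separate piece, we get $2^L-1+3m\le2^{L+2}M$ pieces.

\emph{Exposure.} Count the records for $+\infty$ in a segment of $P$. At most $27L$ are in $H$, and at most $3$ are high guards. Any other record precedes all high guards of the segment. Such records come from one piece $Q_i$ and one low guard, so there are at most $\rho+1$ of them. The total is at most $\rho+27L+4\le\rho+29L$. The same argument applies to $-\infty$.

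\emph{Proof of \eqref{sync}.} Let $y$ lie in the gap $u$. The sequence $H$ gives $|u|_1$ lower and $|u|_0$ upper records. After $H$, only frames in the gap $u$ can be records. If $u\in A$, let $w'\in W_u$ be the word that $P_u$ provides for $y$, and put $w=uw'$. Then \eqref{sync} holds. If $u\notin A$, choose any $w\in W$. The gap is empty or contains a copy of $G_m$. So each side has at most $L+12\log(2m)\le13\log(2^{L+1}M)$ records, and \eqref{sync} follows from \eqref{room}.

\emph{Proof of \eqref{async}.} We keep the same $u$ and $w$, and count the lower records of a rotation $R$ of $P$. The count of upper records is symmetric.

First we show that at most $66LE$ lower records lie outside the gap $u$. At most $27L$ of these are in $H$, and at most $6$ are low guards. The rest belong to sequences $P_v$ with $v<u$. Each such $P_v$ lies below $y$ and appears in $R$ in a rotated order, so it gives at most $2E$ records.

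List the words $v\in A$ in the order in which the sequences $P_v$ first appear in $R$. This list is a rotation of $G_{|A|}$. If some $v'$ with $v<v'<u$ precedes $v$ in the list, then $P_v$ gives no record. Thus each contributing $v$ is a lower record of the list for a cut just below $u$. By Lemma~\ref{guard}, there are at most $12(L+1)$ such words. The total outside the gap is therefore at most
\[
 27L+6+24(L+1)E\le66LE.
\]

There are now three cases.
\begin{itemize}
\item Suppose that $u\notin A$. The gap contains at most $12\log(2m)\le|w|_1$ lower records, so $\lo(R,y)\le|w|_1+66LE$.

\item Suppose that $u\in A$ and the frames of $P_u$ below $y$ appear in $R$ in the same order as in $P_u$. They give at most $\lo(P_u,y)\le|w'|_1+1\le|w|_1$ records. Again $\lo(R,y)\le|w|_1+66LE$.

\item Otherwise, $R$ starts at a position of $P$ that is after one frame of $P_u$ below $y$, and not after another such frame $x$. Before $x$, the rotation contains only guards and frames of $P_u$. After $x$, no frame outside the gap $u$ is a lower record. So the only lower records outside the gap come from one segment of the list of low guards, and there are at most $3$ of them. As $u$ is balanced,
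\[
 \lo(R,y)\le\lo^*(P_u,y)+3\le|w'|_1+U+3\le|w|_1+U+3-L/4 .
\]
\end{itemize}
This proves the lemma.
\end{proof}

We apply Lemma~\ref{step} repeatedly, and the slice lengths have to meet three needs. They must grow, so that few words are lost by being unbalanced. They must grow slowly, so that the term $66LE$ is covered by the savings in the slices above. Finally, the number of pieces must be reset to one from time to time, so that \eqref{room} holds.

Let $z=10^6$ and $\ell_i=K+\lfloor i^{1/3}\rfloor$ for $i\ge1$, where $K\ge24$ is a fixed integer so large that
\begin{equation}\label{K}
 2z\sum_{i\ge1}e^{-\ell_i/32}\le\frac14 .
\end{equation}
Let $h$ be sufficiently large. Take the largest $r$ for which $\lambda=\ell_1+\dots+\ell_r$ satisfies $z\lambda\le h-h/8000$, and put $b=h-z\lambda$. Since $z\ell_{r+1}=O(h^{1/3})$, we have
\begin{equation}\label{b}
 h/8000\le b\le h/4000 .
\end{equation}
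Divide each word of length $h$ into $z$ \emph{zones} of length $\lambda$, followed by a \emph{tail} of length $b$. Divide each zone into \emph{slices} of lengths $\ell_1,\dots,\ell_r$. Let $L_1,\dots,L_J$, where $J=zr$, be the lengths of all the slices from left to right. Then $24\le L_j\le K+j^{1/3}$. A word is \emph{good} if its tail and all its slices are balanced.

\begin{lemma}\label{good}
There is an absolute integer constant $C\ge0$ such that the following holds for all sufficiently large $h$. For every nonempty set $W$ of good words of length $h$, there is a schedule $P$ with at least $|W|-1$ frames such that, for every cut $y$, some $w\in W$ satisfies
\[
 \lo^*(P,y)\le|w|_1+C\qquad\text{and}\qquad\up^*(P,y)\le|w|_0+C .
\]
\end{lemma}

\begin{proof}
Insert the letters $01$ just before the tail of each word of $W$, and call the new set $\widehat W$. We proceed in steps $j=J+1,J,\dots,1$. In step $j$ we consider each prefix $p$ formed by the first $j-1$ slices of a word of $\widehat W$. We build a sequence that serves $\{v\mid pv\in\widehat W\}$ with some overhead $U_j$ independent of $p$.

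In step $J+1$, let $V$ be the set of the tails that follow $p$. By Lemma~\ref{base}, $B_V$ serves $V$ with overhead $27b$. Its levels show that it has type $(b,3)$, so its exposure is at most $3b$. Apply Lemma~\ref{step} to it, with $L=2$ and $A=\{01\}$. Condition \eqref{room} holds because $b/4\ge13\log(8b)$ for large $h$. The result has exposure at most $61$ and overhead $U_{J+1}=400b$.

In step $j\le J$, apply Lemma~\ref{step} with $L=L_j$. Here $A$ is the set of the slices that follow $p$, and the $P_u$ are the sequences from step $j+1$. If slice $j$ is the last one in its zone, regard each $P_u$ as a single piece. Otherwise keep the pieces from the previous step.

We check \eqref{room}. In each zone the bound $M$ starts at $1$, and a slice of length $L$ multiplies it by $2^{L+2}\le2^{2L}$. Hence $2^{L_j+1}M\le2^{2\lambda}$ in step $j$. All the words concerned contain a balanced tail, and by \eqref{b},
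\[
 13\cdot2\lambda\le26h/z\le h/32000\le b/4 .
\]

Next we bound the exposures. The parameter $\rho$ does not change within a zone. The final step in a zone has $L=\ell_1$, so its results have exposure at most $\rho+29\ell_1$, and this is the value of $\rho$ for the next zone. Therefore $\rho$ never exceeds the absolute constant $\rho^*=61+29z\ell_1$. In step $j$ we may thus take $E=E_j=\rho^*+29L_{j+1}$, where $L_{J+1}=2$.

Since $L_j\ge24$, we have $3-L_j/4\le-L_j/8\le-3$. So we may take $U_j=\max\{U_{j+1}-L_j/8,\ 66L_jE_j\}$, which gives
\[
 U_1\le\max\Bigl\{400b-\frac{h-b}{8},\ \ \max_{1\le j\le J}\bigl(66L_jE_j-3(j-1)\bigr)\Bigr\}.
\]
The first term is negative by \eqref{b}. The second is bounded by an absolute constant, because $L_jE_j=O(j^{2/3})$ uniformly in $h$. The sequence from step $1$ serves $\widehat W$. Removing the inserted letters $01$ from the words adds one to the constant.
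\end{proof}

\begin{lemma}\label{count}
Let $h$ be sufficiently large and let $3h/8\le a\le5h/8$. At least half of the words of length $h$ with exactly $a$ ones are good.
\end{lemma}

\begin{proof}
Choose such a word uniformly at random, and let $Y$ be the number of ones in $L$ fixed positions. Hoeffding's inequality for sampling without replacement \cite{Hoe63} states that $\Pr[\,|Y-La/h|\ge\varepsilon L\,]\le2e^{-2\varepsilon^2L}$ for $\varepsilon>0$. With $\varepsilon=1/8$, it shows that these positions form an unbalanced word with probability at most $2e^{-L/32}$. By \eqref{K}, the whole word fails to be good with probability at most $1/4+2e^{-b/32}\le1/2$.
\end{proof}

We can now prove the first inequality of the theorem. For bounded $h$ it follows from $N(h,d)\ge1$, if $c$ is small enough. For large $h$, put $h'=h-2C$, $a=\lfloor h'/2\rfloor$ and $d'=\min\{d,\lfloor\sqrt{h'}\rfloor\}$. Let $W$ be the set of good words of length $h'$ with $a\le|w|_1\le a+d'$. By Stirling's formula, $\binom{h'}{a+i}=\Omega(2^{h'}/\sqrt{h'})$ uniformly for $0\le i\le d'$. So Lemma~\ref{count} gives
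\[
 |W|-1=\Omega\bigl((d'+1)2^{h'}/\sqrt{h'}\bigr)=\Omega\bigl(2^h\min\{1,(d+1)/\sqrt h\}\bigr).
\]
Let $P$ be the schedule given by Lemma~\ref{good} for $W$. For a single cut, both bounds of that lemma refer to the same word, so $\SE(P)\le h'+2C=h$ by Lemma~\ref{energy}. For two cuts the words may differ, and we get $\EE(P)\le(a+d')+(h'-a)+2C\le h+d$.

It remains to prove the second inequality.

\begin{lemma}\label{lower}
If a schedule $P$ of length $n$ has $\SE(P)\le h$ and $\EE(P)\le h+d$, then $n+1\le2^h$ and $n+1\le4(d+1)2^h/\sqrt h$.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_n$ be the external leaves, from left to right, of the search tree obtained by inserting $P$. By Lemma~\ref{energy}, these words have length at most $h$, so $n+1\le2^h$. This implies the other bound if $h<4$. Assume that $h\ge4$.

Put $a_i=\max_{j\le i}|v_j|_1$. By Lemma~\ref{energy}, $a_i+|v_i|_0\le h+d$. The number $\min\{a_i,\,h-|v_i|_0\}$ lies between $|v_i|_1$ and $h-|v_i|_0$, so we can extend $v_i$ to a word $w_i$ of length $h$ with exactly that many ones. Then $a_i-d\le|w_i|_1\le a_i$. No $v_i$ is a prefix of another, so $w_0<\dots<w_n$.

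Let $q=\lceil\log h\rceil$, and let $p_i$ be the prefix of $w_i$ of length $q$. Both $p_i$ and $a_i$ are nondecreasing in $i$. Hence the pair $(p_i,a_i)$ takes at most $2^q+h\le2^{q+1}$ values. For a fixed pair, the number of ones in the last $h-q$ letters of $w_i$ has at most $d+1$ possible values. Using $\binom mj\le2^m/\sqrt m$ and $h-q\ge h/4$, we obtain
\[
 n+1\le2^{q+1}(d+1)\frac{2^{h-q}}{\sqrt{h-q}}\le\frac{4(d+1)2^h}{\sqrt h},
\]
as required.
\end{proof}

This completes the proof of Theorem~\ref{main}.
\end{proof}

\begin{corollary}\label{cor}
For $n\ge2$, with the minima taken over all schedules of length $n$,
\[
 \log(n+1)\le\min_P\SE(P)\le\log n+O(1),\qquad
 \min_P\EE(P)=\log n+\tfrac12\log\log n+O(1).
\]
With any schedule, the search ends within $n$ slots.
\end{corollary}

\begin{proof}
The bound $\log(n+1)$ follows from Lemma~\ref{lower}. By Theorem~\ref{main}, $N(h,h)\ge c2^h$, which gives the upper bound on the search energy. Since $\SE\le\EE$, the least extra energy is the least $h$ with $N(h,0)\ge n$, and $N(h,0)=\Theta(2^h/\sqrt h)$. The bound on time is part of Lemma~\ref{energy}.
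\end{proof}

The two optima cannot be attained together. By Lemma~\ref{lower}, schedules with search energy $\log n+O(1)$ have extra energy $\log n+\Omega(\sqrt{\log n})$. Theorem~\ref{main} with $d=\lceil\sqrt h\rceil$ shows that this order is achievable.

\section{Implementation issues}

We have not tried to optimize the constant $C$, and it is far too large for practical cycle lengths. The following schedule has a worse leading coefficient, but it is given by a formula and its additive term is small.

Let $F_0=0$, $F_1=1$ and $F_{j+2}=F_{j+1}+F_j$, and let $\varphi=(1+\sqrt5)/2$. For $n\ge2$, let $m$ be the least index with $F_m\ge n$. The \emph{Fibonacci schedule} $\Phi_n$ lists the numbers $tF_{m-1}\bmod F_m$ for $t=0,\dots,F_m-1$, omitting those greater than $n-1$. It is a permutation because consecutive Fibonacci numbers are coprime.

The next lemma is a classical fact about continued fractions. We include a proof for completeness.

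\begin{lemma}\label{minima}
Let $\sigma\in\{-1,1\}$. As $t$ runs from $1$ to $F_m-1$, the successive minima of $\sigma tF_{m-1}\bmod F_m$ are the numbers $F_{m-j}$ with $1\le j\le m-1$ and $(-1)^{j+1}=\sigma$. The value $F_{m-j}$ is attained at $t=F_j$.
\end{lemma}

\begin{proof}
Consider the lattice of integer pairs $(t,x)$ with $x\equiv\sigma tF_{m-1}\pmod{F_m}$. Put $v_j=(F_j,\ \sigma(-1)^{j+1}F_{m-j})$ for $0\le j\le m$. The vectors $v_0,v_1$ form a basis, and $v_{j+2}=v_{j+1}+v_j$. So every $v_j$ is in the lattice, and every pair $v_j,v_{j+2}$ is a basis.

The first minimum, at $t=1$, corresponds to $j=1$ or $j=2$. Let $(-1)^{j+1}=\sigma$. If $j=m-1$, then $F_{m-j}=1$ and no smaller value exists. For $j\le m-2$ it suffices to show that no lattice point $(t,x)=\alpha v_j+\beta v_{j+2}$ has $0<t<F_{j+2}$ and $0<x<F_{m-j}$. If $\beta\le0$, then $t>0$ forces $\alpha+\beta\ge1$, and so $x\ge(\alpha+\beta)F_{m-j}\ge F_{m-j}$. If $\beta>0$, then $t<F_{j+2}$ forces $\alpha\le-\beta$, and so $x<0$.
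\end{proof}

\begin{theorem}\label{fib}
For every $n\ge2$, we have $\SE(\Phi_n)\le\EE(\Phi_n)\le m+1<1.441\log n+4$.
\end{theorem}

\begin{proof}
Since $n>F_{m-1}\ge\varphi^{m-3}$, we have $m+1<\log_\varphi n+4<1.441\log n+4$. By Lemma~\ref{energy}, it remains to show that $\EE(\Phi_n)\le m+1$ for $n=F_m$.

Fix a rotation and a cut $y$. Let $x$ be a lower record, and let $D$ be the number of indexes between $x$ and $y$. If $D>0$, the next lower record comes after the least number $t$ of slots with $1\le(tF_{m-1}\bmod n)\le D$. By Lemma~\ref{minima}, it reduces $D$ by the largest of $F_{m-1},F_{m-3},\dots$ that does not exceed $D$. The upper records behave in the same way, with the numbers $F_{m-2},F_{m-4},\dots$.

Consider one of these two greedy processes. For each $i$ with $0\le i\le m-1$ that has the parity of the subscripts used by the process, we claim:
\begin{itemize}
\item[(a)] if $D<F_{i+1}$, it reaches zero in at most $\lfloor i/2\rfloor$ steps;
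\item[(b)] if $D<F_{i+2}$, it reaches zero in at most $\lfloor i/2\rfloor+1$ steps.
\end{itemize}
Both claims are clear for $i\le1$. Let $i\ge2$. If $D<F_i$, both follow from (b) for $i-2$. Otherwise the first step subtracts $F_i$. In (a) it leaves less than $F_{i-1}$, and we apply (a) for $i-2$. In (b) it leaves less than $F_{i+1}$, and we apply (a) for $i$.

At the first record on either side, $D<F_m$. By (a) with $i=m-1$, there are at most $1+\lfloor(m-1)/2\rfloor$ lower records. By (b) with $i=m-2$, there are at most $1+\lfloor m/2\rfloor$ upper records. These bounds hold for every cut, and their sum is $m+1$.
\end{proof}

For $n=F_m$ the proof also gives the wake-up timer after a miss that leaves $\lb\le\ub$. The next wake-up comes $F_j$ slots later, where $j\ge1$ is the least index of the appropriate parity with $F_{m-j}\le\ub-\lb+1$. The index $j$ is odd if the miss changed $\lb$, and even if it changed $\ub$.

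\end{document}
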